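# THE COMPLEXITY OF STRONG SYMMETRIC DUALITY IN MULTI-OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the symmetric pair of Chandra and Durga Prasad, primal efficiency does not imply dual efficiency. For strongly concave-convex quadratic kernels, we study the problem of deciding whether an interior saddle point of a positively weighted sum is locally efficient for both programs. It is $\forall\mathbb R$-hard in general, equivalent to zero testing of algebraic power series when the weight is unique, and equivalent to Edmonds' symbolic determinant problem when the weight is unique for each player separately. In the last case it has a randomised polynomial-time algorithm, although deciding efficiency for either program alone is $\forall\mathbb R$-complete.

## 1. Introduction

Symmetric duality goes back to Dorn [6] and Dantzig *et al.* [5]. Weir and Mond [19] carried it over to several objectives, keeping the weight vector fixed in the dual. Further pairs have been proposed since, for instance by Yang *et al.* [20], and some strong duality theorems in this area have needed correction [9].

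Chandra and Durga Prasad [3] let each program choose its own weights. They gave up weak duality but asserted strong duality: under curvature assumptions, an efficient primal solution with positive weights is efficient for the dual after a change of weights. An example in Section 4 shows that this is false. We know of no published condition which tells exactly when it is true.

Our purpose is to find such conditions and to show how simple they can be. We consider an interior saddle point of a positively weighted sum of the objectives and ask whether it is locally efficient for both programs. For strongly concave-convex quadratic kernels, with the number of objectives part of the input, there are three cases.

1. If each player's optimality condition determines the weights, the question is polynomial-time equivalent to Edmonds' problem. Each of its two halves is nevertheless $\forall\mathbb R$-hard (Theorem 3).
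2. If the two conditions together determine the weights, it is polynomial-time equivalent to zero testing of algebraic power series (Theorem 4).
3. With no uniqueness assumption it is $\forall\mathbb R$-hard (Theorem 5).

Even in the first case, an exact repair of the theorem of [3] by a hypothesis verifiable in polynomial time would imply circuit lower bounds (Corollary 3). The upper bounds come from the criteria of Section 3, which hold for smooth kernels.

Hardness of testing local optimality goes back to Murty and Kabadi [14]. Our first construction adapts the standard representation of polynomials by linear matrix pencils (Valiant [18]; Helton *et al.* [8] in the symmetric case). The inequality in Lemma 1 is Blackwell's condition [2] for approachability of an orthant, and describing equilibria by one weight for each player is due to Shapley [17].

## 2. Preliminaries and statement of problems

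The relations $\leqq$ and $<$ between vectors are componentwise, and $a\le b$ means $a\leqq b$, $a\ne b$. Let $p\geqq2$, $e=(1,\dots,1)^T\in R^p$ and $\Lambda=\{\mu\geqq0:\mu^Te=1\}$. We write $w=(x,y)$, and $\nabla_1,\nabla_2$ denote derivatives in $x$ and $y$.

Throughout, $K:R^m\times R^n\to R^p$ is smooth and *strongly concave-convex*: for some $\kappa>0$, we have $\nabla_{11}K_i\preceq-\kappa I$ and $\nabla_{22}K_i\succeq\kappa I$ everywhere, for all $i$. For $d=(\xi,\eta)$ put $d^*=(-\xi,\eta)$. Every Hessian $H$ of a function $\mu^TK$, $\mu\in\Lambda$, satisfies

$$d^{*T}Hd=-\xi^TH_{11}\xi+\eta^TH_{22}\eta\geqq\kappa|d|^2. \tag{1}$$

In particular $H$ is nondegenerate on every subspace $N_1\times N_2$ of $R^m\times R^n$.

The programs of [3] are as follows.

**(P):** $V$-min $F=K(x,y)-\big(x^T\nabla_1[\mu^TK(x,y)]\big)e$, subject to
$$\nabla_1[\mu^TK(x,y)]\leqq0,\qquad x\geqq0,\ y\geqq0,\ \mu\in\Lambda.$$

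**(D):** $V$-max $G=K(x,y)-\big(y^T\nabla_2[\alpha^TK(x,y)]\big)e$, subject to
$$\nabla_2[\alpha^TK(x,y)]\geqq0,\qquad x\geqq0,\ y\geqq0,\ \alpha\in\Lambda.$$

We have corrected evident misprints in the objective of (D), so that a single objective gives the pair of [5]. At feasible points $F\geqq K$ and $G\leqq K$ respectively. Replacing $K$ by $(y,x)\mapsto-K(x,y)$ interchanges the programs.

A feasible solution of (P) with value $z$ is *efficient* if no feasible solution has $F\le z$. It is *locally efficient* if this holds in a neighbourhood of it in $R^{m+n}\times\Lambda$. For (D) the excluded relation is $G\ge z$.

DEFINITION 1. *A triple $(\bar x,\bar y,\lambda)$ is* stationary *if $\bar w=(\bar x,\bar y)>0$, $\lambda\in\Lambda$, $\lambda>0$ and $\lambda^T\nabla K(\bar w)=0$. For such a triple we write*
$$z=K(\bar w),\quad A=\nabla_1K(\bar w),\quad B=\nabla_2K(\bar w),\quad J=(A,B),\quad H=\nabla^2[\lambda^TK](\bar w).$$

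A stationary triple is feasible for both programs with $F=G=z$, and $\bar w$ is an equilibrium point in the sense of Corley [4].

DEFINITION 2. *A stationary triple is* normal *if $\operatorname{rank}J=p-1$, and* regular *if $\operatorname{rank}A=\operatorname{rank}B=p-1$.*

Normality says that $\lambda$ is the only $\mu\in\Lambda$ with $\mu^TJ=0$. Regularity says the same of $\mu^TA=0$ and of $\mu^TB=0$ separately.

DEFINITION 3. *An* instance *is a strongly concave-convex quadratic kernel together with a stationary triple, all data being rational.* DUALITY *is the problem of deciding whether the triple is locally efficient for both* (P) *and* (D).

One can check in polynomial time whether given data form an instance, and whether it is normal or regular. All reductions below are polynomial-time many-one reductions. We shall use the following known results.

**(a)** Edmonds' problem [7], denoted SDIT, asks whether $\det(t_1M_1+\dots+t_qM_q)$ vanishes identically, for given rational square matrices $M_j$. It has a randomised polynomial-time algorithm [11]. If it lies in NP, then either $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size [10].

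**(b)** Such a determinant can be written in polynomial time as a $1\times1$ product of rectangular matrices whose entries are rational linear forms in $t$ [12].

**(c)** Consider a system $u=R(t,u)$ of rational polynomials of degree at most two, with $R(0,0)=0$ and $\nabla_uR(0,0)=0$. It has a unique analytic solution germ $u(t)$ with $u(0)=0$. The problem SERIES asks whether $u_1(t)\equiv0$. This is the zero test for algebraic power series, and it lies in the counting hierarchy [1].

**(d)** The class $\forall\mathbb R$ consists of the problems reducible to the universal theory of the reals, and contains coNP. Unsolvability of a system of strict polynomial inequalities, written as sums of monomials with unary exponents, is $\forall\mathbb R$-complete ([16]; [13, Proposition 3.5]). So is the absence of a common nonzero real root of given quadratic forms [15]. (The version for quartic forms reduces to this one, since a quartic form in $a$ is quadratic in $aa^T$, and rank at most one is a quadratic condition.)

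## 3. Vector-valued game and common efficient solutions

For $\mu\in\Lambda$, consider the scalar game with payoff $\mu^TK$ on $R^m_+\times R^n_+$. By (1) the operator $(-\nabla_1,\nabla_2)[\mu^TK]$ is strongly monotone. The game therefore has a unique saddle point $w(\mu)=(x(\mu),y(\mu))$, continuous in $\mu$. Denote its value by $V(\mu)$. For a stationary triple, $\bar w=w(\lambda)$.

LEMMA 1. *Let $z\in R^p$ and let $U$ be relatively open in $\Lambda$. If $V(\mu)\geqq\mu^Tz$ on $U$, no feasible solution of* (P) *with multiplier in $U$ has $F\le z$. If $V(\mu)\leqq\mu^Tz$ on $U$, no feasible solution of* (D) *with multiplier in $U$ has $G\ge z$.*

PROOF. Let $(x,y,\mu)$ be feasible for (P), with $\mu\in U$ and $F\leqq z$. Put $k=\mu^TK$. Then
$$\mu^Tz\geqq\mu^TF\geqq k(x,y)+(x(\mu)-x)^T\nabla_1k(x,y)\geqq k(x(\mu),y)\geqq V(\mu)\geqq\mu^Tz.$$
Equality holds throughout. Strict concavity and convexity give $(x,y)=w(\mu)$, so $F=K(w(\mu))$ by complementarity.

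Let $e_i$ be a vertex of $\Lambda$ and $\mu_h=(1-h)\mu+he_i$. For small $h>0$,
$$\mu_h^Tz\leqq V(\mu_h)\leqq\mu_h^TK(x(\mu_h),y(\mu))\leqq(1-h)\mu^Tz+hK_i(x(\mu_h),y(\mu)).$$
Thus $z_i\leqq K_i(x(\mu_h),y(\mu))$, and $z_i\leqq F_i$ in the limit. Hence $F=z$. The second assertion follows by symmetry. ∎

THEOREM 1. *(Regular triples): A regular triple is locally efficient for* (P) *if and only if $V(\mu)\geqq\mu^Tz$ for all $\mu\in\Lambda$ near $\lambda$. It is locally efficient for* (D) *if and only if $V(\mu)\leqq\mu^Tz$ for all such $\mu$.*

PROOF. By symmetry we need only treat (P). Sufficiency is Lemma 1. For necessity, consider the square system
$$\nabla_1[\nu^TK(x,y)]=0,\qquad K(x,y)=z+\tau e,\qquad e^T\nu=1$$
in the unknowns $(x,\nu,\tau)$, with parameter $y$. Its linearisation at $(\bar x,\lambda,0)$, $y=\bar y$, is
$$H_{11}\xi+A^T\dot\nu=0,\qquad A\xi=\dot\tau e,\qquad e^T\dot\nu=0.$$
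Multiplying the second equation by $\lambda^T$ gives $\dot\tau=0$. Multiplying the first by $\xi^T$ then gives $\xi=0$, and regularity gives $\dot\nu=0$.

So there is a smooth solution $(\hat x(y),\nu(y),\tau(y))$ near $\bar y$. The triple $(\hat x(y),y,\nu(y))$ is feasible for (P) with value $z+\tau(y)e$, and local efficiency forces $\tau(y)\geqq0$. Taking $y=y(\mu)$ with $\mu$ near $\lambda$, we obtain
$$V(\mu)\geqq\mu^TK(\hat x(y),y)\geqq\mu^Tz.\qquad∎$$

COROLLARY 1. *Let $K$ be quadratic, and put $H(\mu)=\nabla^2[\mu^TK]$. A regular triple is locally efficient for both programs if and only if*
$$M(\mu)=\begin{pmatrix}0&\mu^TJ\\ J^T\mu&H(\mu)\end{pmatrix}$$
*is singular for every $\mu\in R^p$. If this holds and $w(\mu)>0$ for all $\mu\in\Lambda$, the triple is efficient for both programs.*

PROOF. Whenever $w(\mu)>0$, and in particular near $\lambda$, we have $w(\mu)=\bar w-H(\mu)^{-1}J^T\mu$. Therefore
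$$V(\mu)-\mu^Tz=-\tfrac12\mu^TJH(\mu)^{-1}J^T\mu=\frac{\det M(\mu)}{2\det H(\mu)}. \tag{2}$$
The homogeneous polynomial $\det M$ vanishes near $\lambda$ in $\Lambda$ if and only if it vanishes identically. Now apply Theorem 1, and Lemma 1 with $U=\Lambda$. ∎

For normal triples we use equilibria with two different weights. Let $\mathcal M$ be the set of points $\omega=(w,\mu,\alpha,\tau)\in R^{m+n}\times\Lambda\times\Lambda\times R$ satisfying
$$\nabla_1[\mu^TK(w)]=0,\qquad\nabla_2[\alpha^TK(w)]=0,\qquad K(w)=z+\tau e. \tag{3}$$
It contains $\bar\omega=(\bar w,\lambda,\lambda,0)$.

THEOREM 2. *(Normal triples): For a normal triple, the system* (3) *has full rank at $\bar\omega$, so that $\mathcal M$ is a manifold of dimension $p-1$ near $\bar\omega$. The triple is locally efficient for both programs if and only if $\tau=0$ on $\mathcal M$ near $\bar\omega$.*

PROOF. *Step 1: the rank.* Fix $d=(\xi,\eta)$ and $\gamma\in R^p$, and suppose that
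$$\Phi(w,\mu,\alpha)=\xi^T\nabla_1[\mu^TK(w)]+\eta^T\nabla_2[\alpha^TK(w)]-\gamma^TK(w)$$
has zero differential on $R^{m+n}\times\Lambda\times\Lambda$ at a point of $\mathcal M$ close to $\bar\omega$. We claim that
$$d=0\quad\text{and}\quad\gamma^T\nabla K(w)=0. \tag{4}$$

Varying $\mu$ shows that $\nabla_1K(w)\xi$ is a multiple of $e$. It is annihilated by $\mu^T$, so it is zero. Likewise $\nabla_2K(w)\eta=0$, and so $\nabla K(w)d^*=0$. Differentiating $\Phi$ in $w$ along $d^*$ now gives
$$0=-\xi^T\nabla_{11}[\mu^TK]\xi+\eta^T\nabla_{22}[\alpha^TK]\eta+\xi^T\nabla_{12}[(\mu-\alpha)^TK]\eta .$$
The right side is at least $(\kappa-O(|\mu-\alpha|))|d|^2$. Hence $d=0$, and (4) follows.

A linear dependence among the differentials of (3) at $\bar\omega$ gives such a pair $(d,\gamma)$, with $\gamma^Te=0$ from the variable $\tau$. By (4) and normality, $d=0$ and $\gamma$ is a multiple of $\lambda$. Thus $\gamma=0$, and the rank is full.

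The tangent vectors $(d,\nu,\beta,\dot\tau)$ of $\mathcal M$ at $\bar\omega$ have $\dot\tau=\lambda^TJd=0$, and are described by
$$(Hd)_1=-A^T\nu,\qquad(Hd)_2=-B^T\beta,\qquad Jd=0,\qquad e^T\nu=e^T\beta=0. \tag{5}$$
Here the subscripts denote the $x$- and $y$-blocks. The last two conditions can always be met by adding multiples of $\lambda$ to $\nu$ and $\beta$. So, with $N=\ker A\times\ker B$, a vector $d$ occurs in (5) exactly when $Jd=0$ and $Hd\perp N$.

*Step 2: necessity.* Each point of $\mathcal M$ near $\bar\omega$ gives feasible solutions $(w,\mu)$ of (P) and $(w,\alpha)$ of (D), both with value $z+\tau e$. Local efficiency for both programs forces $\tau=0$.

*Step 3: sufficiency.* Suppose that $\tau=0$ on $\mathcal M$ near $\bar\omega$. At each such point $\omega$, the differential of $\tau$ is a combination of the differentials of (3). By (4) there is a vector $\gamma(\omega)$ with
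$$\gamma(\omega)^T\nabla K(w)=0,\qquad\gamma(\omega)^Te=1.$$
The map $\gamma\mapsto(\gamma^TJ,\gamma^Te)$ is injective, so $\gamma(\omega)\to\lambda$ as $\omega\to\bar\omega$.

Assume that feasible solutions $(w_k,\mu_k)\to(\bar w,\lambda)$ of (P) have $F\le z$. Let $T$ be the space of pairs $(d,\nu)$ occurring in (5), and $\Pi$ the orthogonal projection onto $T$. The map $\omega\mapsto\Pi(w-\bar w,\mu-\lambda)$ from $\mathcal M$ to $T$ is a submersion at $\bar\omega$. We can therefore choose $\omega_k'=(w_k',\mu_k',\alpha_k',0)\to\bar\omega$ in $\mathcal M$ such that
$$(d_k,\nu_k):=(w_k-w_k',\ \mu_k-\mu_k')\perp T.$$
The norm $\rho_k$ of this vector is positive, since $w_k=w_k'$ would give $F\geqq z$. Passing to a subsequence, let $(d_k,\nu_k)/\rho_k$ tend to a unit vector $(d,\nu)\perp T$.

Put $g_k=\nabla_1[\mu_k^TK(w_k)]\leqq0$ and $\sigma_k=-x_k^Tg_k$. Since $K(w_k')=z$, we have
$$0\leqq\sigma_ke\leqq z-K(w_k),\qquad\gamma(\omega_k')^T(z-K(w_k))=-\tfrac12d_k^THd_k+o(\rho_k^2).$$
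As $\gamma(\omega_k')\to\lambda>0$, both $z-K(w_k)$ and $\sigma_k$ are $O(\rho_k^2)$. As $\bar x>0$, so is $g_k$. Expanding $K(w_k)$ and $g_k$ about $(w_k',\mu_k')$ and passing to the limit, we get
$$Jd=0,\qquad(Hd)_1=-A^T\nu,\qquad e^T\nu=0,\qquad d^THd\leqq0. \tag{6}$$

Since $H$ is nondegenerate on $N$, write $d=a+b$ with $a=(a_1,a_2)\in N$ and $Hb\perp N$. Then $Jb=0$, so $b$ is the initial velocity of $w$ along a curve in $\mathcal M$ through $\bar\omega$. The function $\lambda^TK$ is constant on this curve. Differentiating twice and using $\lambda^TJ=0$ gives $b^THb=0$. Hence $d^THd=a^THa$.

Next, $a_1^T(Hd)_1=0$ by (6), and $a_1^T(Hb)_1=0$ because $(a_1,0)\in N$. So $a_1^T(Ha)_1=0$, and
$$0\geqq d^THd=a^THa=a^{*T}Ha\geqq\kappa|a|^2.$$
Thus $a=0$ and $Hd\perp N$. Together with (6) this gives $(d,\nu)\in T$, a contradiction. The triple is therefore locally efficient for (P), and by symmetry for (D). ∎

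COROLLARY 2. *A normal triple with $\operatorname{im}A\cap\operatorname{im}B=\{0\}$ is locally efficient for both programs.*

PROOF. Here $\operatorname{rank}A+\operatorname{rank}B=p-1$. The points $(\bar w,\mu,\alpha,0)$ with $\mu^TA=0$ and $\alpha^TB=0$ form near $\bar\omega$ a submanifold of $\mathcal M$ of dimension $2(p-1)-(p-1)=p-1$. So they fill a neighbourhood of $\bar\omega$ in $\mathcal M$. ∎

## 4. Lower bounds for symmetric duality

We first show that the duality theorem of [3] needs a further hypothesis.

**Example.** Let $m=n=1$, $\xi=x-2$, $\eta=y-2$ and
$$K_1=\eta^2-\xi^2+(2\xi+\eta),\qquad K_2=\eta^2-\xi^2-(2\xi+\eta).$$
Then $V(\mu)=\frac34(\mu_1-\mu_2)^2$. By Lemma 1, the regular triple $(2,2,(\frac12,\frac12))$, whose value is $0$, is efficient for (P). All hypotheses of [3, Theorem 3] hold. However, $(\frac74,\frac52,(0,1))$ is feasible for (D) with value $\frac3{16}e$, while every feasible $(2,2,\alpha)$ has $G\leqq0$. Hence no $(2,2,\alpha)$ is efficient for (D).

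The example also refutes [3, Theorem 1]. The proof given there compares an equilibrium with a point at which both players have moved, and the equilibrium conditions say nothing about such points.

The next lemma shows that $V$ can be made a prescribed form. Below, $\mathbf 1$ is a vector of ones, $\xi=x-\mathbf 1$ and $\eta=y-\mathbf 1$. Every instance that we construct has $\bar w=(\mathbf1,\mathbf1)$, $\lambda=e/p$ and $z=0$.

LEMMA 2. *Let $f(t)=L_\ell(t)\cdots L_1(t)$, $\ell\geqq2$, be a $1\times1$ product of matrices of rational linear forms in $t\in R^q$. Put $p=q+1$ and $t(\mu)=(\mu_j-1/p)_{j\leqq q}$. One can construct in polynomial time a rational $\varepsilon>0$ and a regular instance such that*
$$w(\mu)>0\quad\text{and}\quad V(\mu)=f(\varepsilon t(\mu))\qquad\text{for all }\mu\in\Lambda.$$

PROOF. Consider block vectors $r=(r^0,\dots,r^{\ell-1})$, where $r^0\in R^q$ and, for $j\geqq1$, $r^j$ has as many entries as $L_j$ has rows. Define $b,c,L$, all linear in $t$, by
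$$b=(t,L_1,0,\dots,0),\qquad Lr=(0,0,L_2r^1,\dots,L_{\ell-1}r^{\ell-2}),\qquad c^Tr=L_\ell r^{\ell-1}.$$
The equation $r=b+Lr$ has the unique solution $r^0=t$, $r^j=L_j\cdots L_1$. Thus $c^T(I-L)^{-1}b=f$.

Let $m=n$ be the length of $r$. Substitute $r=\eta+\xi$ and $s=\eta-\xi$ in
$$k_t(x,y)=s^T\big(r-L(t)r-b(t)\big)+c(t)^Tr.$$
Let $S$ be the sum of the absolute values of all coefficients in $b,c,L$. Set $\varepsilon=1/(4S)$ and $K_i=k_{\varepsilon t(e_i)}$. Since $k_t$ is affine in $t$, we have $\mu^TK=k_{\varepsilon t(\mu)}$ on $\Lambda$.

At these parameter values $b$, $c$ and $L$ have norm at most $\frac14$. As $s^Tr=|\eta|^2-|\xi|^2$, the kernel is strongly concave-convex with $\kappa=\frac32$. The critical point of $\mu^TK$ is given by
$$r=(I-L)^{-1}b,\qquad s=-(I-L^T)^{-1}c.$$
Both vectors have norm at most $\frac13$, so this point has $x,y>0$. It is therefore $w(\mu)$, and its value is $c^Tr=f(\varepsilon t(\mu))$.

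At $\bar w$ the partial gradients of $k_t$ are $c+b$ and $c-b$. They vanish for $t=0$, and their first blocks are $t$ and $-t$. So the triple is stationary and regular. ∎

THEOREM 3. *(Edmonds' problem): For regular instances the following hold.*

(i) DUALITY *is equivalent to* SDIT.

(ii) SDIT *reduces to instances in which the triple is efficient for* (P), *and is efficient for* (D) *whenever it is locally efficient for* (D).

(iii) *Deciding whether the triple is efficient for* (P) *is $\forall\mathbb R$-complete, and deciding whether it is locally efficient for* (P) *is $\forall\mathbb R$-hard. The same holds for* (D).

PROOF. The matrix $M(\mu)$ is linear in $\mu$, so Corollary 1 reduces DUALITY to SDIT.

Conversely, given $M_1,\dots,M_q$, use (b) to apply Lemma 2 to $f(t)=\det(\sum t_jM_j)^2$. Then $V\geqq0$, so the triple is efficient for (P) by Lemma 1. If $f\equiv0$, the same lemma makes it efficient for (D). Otherwise $V$ takes positive values arbitrarily near $\lambda$, because $t(\mu)$ ranges over a neighbourhood of $0$. By Theorem 1 the triple is then not locally efficient for (D). This proves (i) and (ii).

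For (iii), take a system $g_1(a)>0,\dots,g_k(a)>0$ as in (d), and put
$$f_0(a,b)=\sum_{j=1}^k\big(g_j(a)b_j^2-1\big)^2-1.$$
If some $g_j(a)\leqq0$, then $f_0(a,b)\geqq0$. If all $g_j(a)>0$, then $f_0(a,b)=-1$ for suitable $b$. Homogenise $f_0$ to a form $f$ of even degree $\ell\geqq2$. Then $f$ is nonnegative if the system is unsolvable, and takes negative values arbitrarily near $0$ otherwise.

A sum of monomials of degree $\ell$ is the product of a row, $\ell-2$ diagonal matrices and a column of linear forms, so Lemma 2 applies to $f$. By Lemma 1 and Theorem 1, the resulting triple is efficient for (P) if the system is unsolvable, and is not locally efficient otherwise. Efficiency is by definition a universal sentence over the reals, which gives membership in $\forall\mathbb R$. Symmetry gives the result for (D). ∎

THEOREM 4. *(Algebraic series): For normal instances,* DUALITY *is equivalent to* SERIES. *The lower bound holds for instances in which the triple is locally efficient for* (P).

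PROOF. In (3), eliminate $\mu_p$ and $\alpha_p$ and translate $\bar\omega$ to the origin. This gives a rational system $E=0$ of degree at most two, whose Jacobian at the origin has full row rank by Theorem 2. The column of $\tau$ is nonzero, so it belongs to a nonsingular maximal square submatrix $C$. Call the corresponding variables $u$, with $u_1=\tau$, and the others $t$. The system becomes $u=u-C^{-1}E(t,u)$, which has the form (c). By Theorem 2, the answer to DUALITY is positive exactly when $u_1(t)\equiv0$.

Conversely, let $u=R(t,u)$ be given, with $t\in R^q$ and $u\in R^k$. Take $m=n=q+k$, identify $\xi$ with $(t,u)$, and put $p=q+2k+1$. Let $h_1,\dots,h_{p-1}$ be the polynomials
$$u_j-R_j(t,u)\quad(j\leqq k),\qquad\eta_j-c_j\xi_j\quad(j\leqq m),$$
where $c_j=2$ for the coordinate $\xi_j=u_1$, and $c_j=1$ otherwise. Put
$$h_p=-\sum_{i<p}h_i,\qquad Q=|\eta|^2-|\xi|^2,\qquad K_i=Q+\varepsilon h_i,$$
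with a rational $\varepsilon>0$ such that $\varepsilon\|\nabla^2h_i\|\leqq1$ for all $i$. The kernel is strongly concave-convex and $\lambda^TK=Q$. The functions $(t,h_1,\dots,h_{p-1})$ are local coordinates at $\bar w$, so the triple is normal.

On $h=0$ we have $Q=3u_1(t)^2$. Since $\nabla Q(\bar w)=0$, near $\bar w$ we get
$$Q=3u_1(t)^2+O(|w-\bar w|\,|h|).$$
Suppose that $K(w)\leqq0$ or $K(w)\geqq0$. Then $|K_i|\leqq p|Q|$ for all $i$, so $|h|=O(|Q|)$ and
$$(1+o(1))\,Q=3u_1(t)^2\qquad(w\to\bar w). \tag{7}$$
Hence, near $\bar w$, the relation $K\leqq0$ forces $Q=0$ and $K=0$. As $F\geqq K$, the triple is locally efficient for (P). If $u_1\equiv0$, then $K\geqq0$ also forces $K=0$, and the triple is locally efficient for (D).

If $u_1\not\equiv0$, there are points arbitrarily near $\bar w$ with $h=0$ and $K=3u_1(t)^2e>0$. We have $\nabla_2[\alpha^TK]=2\eta+B^T\alpha$, where $B$ has rank $n$ and $B^T\lambda=0$. So this gradient vanishes for some $\alpha\in\Lambda$ with $|\alpha-\lambda|=O(|\eta|)$. Then $G>0$, and the triple is not locally efficient for (D). ∎

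THEOREM 5. *(General instances):* DUALITY *is $\forall\mathbb R$-hard, even for instances in which the triple is locally efficient for* (P).

PROOF. Let $q_1,\dots,q_k$ be rational quadratic forms on $R^m$, scaled so that their Hessians have norm at most $1$. Take $n=m$ and $Q=|\eta|^2-|\xi|^2$. Let $K$ have the $p=2m+2k+1$ components
$$Q\pm(\eta_j-\xi_j)\quad(j\leqq m),\qquad Q\pm q_i(\xi)\quad(i\leqq k),\qquad Q+|\eta|^2.$$
This defines an instance. If $K\leqq0$ or $K\geqq0$, then
$$|\eta-\xi|_\infty\leqq|Q|\leqq|\eta-\xi|_\infty\,|\eta+\xi|_1.$$
Near $\bar w$ this forces $\eta=\xi$ and $Q=0$. It follows that all $q_i(\xi)=0$ and $K=(0,\dots,0,|\xi|^2)$. So the triple is always locally efficient for (P), and it is locally efficient for (D) if the forms have no common nonzero root.

If they have such a root $\xi$, scale it to be arbitrarily small and take $\eta=\xi$. Give the components $Q\pm(\eta_j-\xi_j)$ the weights $1/p\mp(1+1/p)\eta_j$, and all other components the weight $1/p$. The resulting $\alpha\in\Lambda$ is near $\lambda$ and satisfies $\nabla_2[\alpha^TK]=0$. Hence $G=(0,\dots,0,|\xi|^2)\ge0$, and the triple is not locally efficient for (D). The theorem follows from (d). ∎

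COROLLARY 3. *Suppose that a condition on instances, verifiable in nondeterministic polynomial time, has this property: for regular instances whose triple is efficient for* (P), *it holds if and only if some $(\bar x,\bar y,\alpha)$ is efficient for* (D). *Then $\mathrm{NEXP}\not\subset\mathrm{P/poly}$, or the permanent has no arithmetic formulas of polynomial size.*

PROOF. Every feasible $(\bar x,\bar y,\alpha)$ has $G\leqq z$, with equality for $\alpha=\lambda$. So some such triple is efficient for (D) exactly when $(\bar x,\bar y,\lambda)$ is. By Theorem 3(ii), SDIT lies in NP, and (a) applies. ∎

REMARK 1. *The regular and normal cases also differ unconditionally. For a regular instance,* (2) *shows that $V(\mu)-\mu^Tz$ either vanishes near $\lambda$ or has a nonzero Taylor coefficient of order at most $m+n+1$. Now apply the construction of Theorem 4 to $u_k=t^2$, $u_j=u_{j+1}^2$ $(j<k)$. This gives a normal instance with $m=n=k+1$ and $p=2m$ which is not locally efficient for* (D). *Yet by* (7), *all nearby feasible solutions with $G\geqq z$ satisfy*
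$$|G-z|=O\big(|w-\bar w|^{2^m}\big).$$
*For a quadratic kernel, the failure of duality may thus first appear at exponentially high order.*

REMARK 2. *The reductions use a growing number of objectives. For fixed $p$, Corollary 1 decides* DUALITY *on regular instances in deterministic polynomial time, by evaluating $\det M$ on the grid $\{0,\dots,m+n+1\}^p$. Theorems 4 and 5 concern local efficiency only, and Theorems 1 and 2 do not cover boundary points or zero weights.*
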